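# Conditional Probability Forests: The Tradeoff Between Computation and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many binary regressors a deterministic procedure must consult in order to estimate the conditional probability of one of $n$ labels. The regret multiplier of such a procedure is the factor by which it may magnify the squared loss regret of its regressors. The tradeoff of Beygelzimer, Langford, Lifshits, Sorkin and Strehl uses $n^{\Omega(1)}$ regressors per label to make this multiplier constant. We construct an explicit, fixed forest of importance-weighted trees that has multiplier $4+\epsilon$ with $O_\epsilon((\log n\log\log n)^2)$ regressors per label. More generally, we show that the best multiplier obtainable from $m$ questions is $1+\log^2 n/m$ up to a factor $O(\log\log n\log\log\log n)$, for all $m$ from slightly above $\log n$ upward. The lower bound allows adaptively chosen questions. When the regressors are scored by log loss, the upper and lower bounds agree up to a constant.

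## 1 Introduction

How much computation does it take to estimate $P(y\mid x)$, for $y\in\{1,\dots,n\}$, without amplifying the mistakes of the underlying learner? The conditional probability tree of Beygelzimer et al. [1] consults $\log n$ regressors and can multiply their average squared error by $\log^2 n$. PECOC [2] multiplies it by less than 4, but consults $n-1$ regressors. Theorem 3 of [1] joins these two methods by a $k$-way tree, with multiplier $4(\log_k n)^2(1-1/k)^2$ at cost $O(k\log_k n)$.

On that curve, any polylogarithmic budget leaves a multiplier of order at least $(\log n/\log\log n)^2$, and a constant multiplier costs a power of $n$. We replace the curve by one that is optimal up to lower-order factors. The new curve reaches a constant at roughly $\log^2 n$ regressors.

### 1.1 Main Results

Our constructions retain the form of those in [1]. Each label has a list of regressors, fixed before any data are seen, which serves for both training and prediction. No randomness is used, and the guarantee holds for every pair $(x,y)$. The added ingredient is that a regressor may give different importance weights to different labels.

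| Method | Regressors per label | Multiplier |
|---|---|---|
| Balanced tree [1] | $\log n$ | $\log^2 n$ |
| $k$-way tree [1] | $(k-1)\log_k n$ | $4(\log_k n)^2(1-1/k)^2$ |
| PECOC [1, 2] | $n-1$ | $4(1-1/n)^2$ |
| Weighted tree (Theorem 1) | $O(\log n\log\log n)$ | $O(\log n\log\log n)$ |
| Forest (Theorem 4) | $O_\epsilon((\log n\log\log n)^2)$ | $4+\epsilon$ |

Section 3.1 lowers the multiplier of any tree of depth $d$ from $d^2$ to $O(d\log d)$. The bound holds for all sets of labels, so it controls total variation distance.

Section 3.2 proves the main result, Theorem 4, which interpolates between the last two rows of the table. It applies PECOC to short hashes of the label and uses weighted trees to subtract the probability of the colliding labels.

Section 4 shows that little room is left. Let $C(n,m)$ be the best multiplier of a reduction, as defined in Section 2, whose predictor asks at most $m$ questions. For an absolute constant $c$, large $n$, and $m\ge c\log n\log\log\log n$, Theorems 4 and 7 give

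$$
\Omega\Big(1+\frac{\log^2 n}{m}\Big)\;\le\; C(n,m)\;\le\; O\Big(1+\frac{\log^2 n}{m}\,\log\log n\,\log\log\log n\Big).
$$

The limiting constant 4 cannot be improved at any cost. We do not close the remaining gap for squared loss. For regressors scored by log loss, the answer is $\Theta(1+\log^2 n/m)$ (Theorem 10).

### 1.2 Prior Work

The closest work is [1]. Wydmuch et al. [3] and Jasinska-Kobus et al. [4] refine its tree bound by weighting each node by the probability of reaching it, and extend it to multi-label problems. Their bounds still accumulate error along the path.

Langford [5] asked whether $O(\log n)$ time and a constant multiplier can be had together. Theorem 7 rules this out when prediction is deterministic and training does not consult the regressors. It does not apply to randomized predictors, or to reductions whose training is adaptive in the sense of [6].

Several of our tools are borrowed. Averaging the probabilities of hash buckets is the idea behind MACH [7], where an error from collisions remains even with perfect learners. Reed–Solomon codes serve as deterministic hash families in sketching [8]. Learning one probability from several differently weighted problems goes back to Probing [9]. The variance computation in Lemma 2 follows arguments used for horizon-free bounds in reinforcement learning, such as [10]. Claim 9 is a multiscale analogue of the Kiefer–Wolfowitz design theorem [11].

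### 1.3 Outline

Section 2 defines reductions and their regret. Section 3 gives the two constructions. Section 4 proves the lower bound and treats log loss.

## 2 Problem Setting

Let $P$ be a distribution on $X\times Y$ with $Y=\{1,\dots,n\}$. As in [1], an estimator $Q$ has loss

$$\ell_P(Q)=\mathbf E_{(x,y)\sim P}\,(P(y\mid x)-Q(y\mid x))^2 .$$

A *reduction* consists of finitely many regression problems and a predictor. Problem $i$ is specified by weights $a_i(y)\ge0$ and targets $t_i(y)\in[0,1]$, where

$$\sum_i a_i(y)\le 1\qquad\text{for every }y. \tag{1}$$

An example $(x,y)$ is passed to regressor $i$ as $(x,t_i(y))$ with importance weight $a_i(y)$. The *list* of $y$ is $T(y)=\{i:a_i(y)>0\}$.

One can also read $a_i(y)$ as the probability of sending a single unweighted example to regressor $i$, and $t_i(y)$ as the mean of its target. The definition therefore covers randomized training as well.

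Regressor $i$ outputs $r_i(x)\in[0,1]$. Its mass and its ideal output at $x$ are

$$W_i(x)=\sum_z P(z\mid x)a_i(z),\qquad \mu_i(x)=\frac1{W_i(x)}\sum_z P(z\mid x)a_i(z)t_i(z),$$

with $\mu_i(x)=1/2$ if $W_i(x)=0$. The excess weighted squared loss of the regressors at $x$ is

$$\mathrm{reg}(x)=\sum_i W_i(x)\,(r_i(x)-\mu_i(x))^2. \tag{2}$$

We write $\mathrm{reg}_y(x)$ for the part of this sum with $i\in T(y)$.

The *predictor* is a deterministic algorithm. Given $(x,y)$, it asks for some of the values $r_i(x)$, possibly choosing each question from earlier answers, and returns $Q(y\mid x)$. The reduction has *multiplier* $C$ if $\ell_P(Q)\le C\,\mathbf E_x\mathrm{reg}(x)$ for all $P$ and all regressors. Our upper bounds prove the stronger statement that $(Q(y\mid x)-P(y\mid x))^2\le C\,\mathrm{reg}_y(x)$ for every pair $(x,y)$.

The balanced constructions of [1] have $a_i(y)=1/|T(y)|$ on $T(y)$. For them, $\mathrm{reg}_y(x)$ is at most the plain average of squared errors over $T(y)$, which is the quantity used in [1]. At the end of Section 3.2.2 we restate our main bound in terms of that plain average.

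From now on we fix $x$ and omit it from the notation.

## 3 Probabilistic Prediction with Weighted Trees

Squared loss on a single regression problem measures a small probability no more accurately than a large one. We first use weights to measure small probabilities more accurately. We then arrange that trees are needed only for small probabilities.

### 3.1 The Weighted Tree

Fix a binary tree of depth at most $d$ with the labels placed at its leaves. Fix an integer $s\ge0$, and put $\eta=2^{-s}$ and $L=2s+1$.

Each internal node has a regressor $r_{\sigma,\lambda}$ for each side $\sigma\in\{0,1\}$ and each scale $\lambda\in\{1,\frac12,\dots,\eta\}$. Labels under child $\sigma$ have target 1 and relative weight 1. Labels under the other child have target 0 and relative weight $\lambda$. All remaining labels have weight 0. At $\lambda=1$ the two problems are complementary, so we keep one and set $r_{0,1}=1-r_{1,1}$. A node thus has $L$ regressors, and multiplying all relative weights by $1/(dL)$ gives (1).

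---

**Algorithm 1**: Branch probabilities at one node

---

1. Choose $\sigma$ with $r_{\sigma,1}\le1/2$.
2. If $r_{\sigma,\eta}\le 1/2$, set $\lambda=\eta$. Otherwise, bisect over the scales to find $\lambda$ with $r_{\sigma,\lambda}\le 1/2<r_{\sigma,\lambda/2}$.
3. With $r=r_{\sigma,\lambda}$, give child $\sigma$ probability $q=\lambda r/(1-r+\lambda r)$ and the other child probability $1-q$.

---

The bisection does not need the answers to be monotone. It maintains a larger scale with answer at most $1/2$ and a smaller scale with answer above $1/2$ until the two are adjacent. The algorithm asks $O(\log(s+2))$ questions.

For a node $v$, let $Q(v)$ be the product of the branch probabilities on the path to $v$. This defines a distribution $Q$ on the leaves.

#### 3.1.1 Analysis of the Weighted Tree

**Theorem 1.** *Take any tree of depth at most $d$ and let $s=\lceil\log_2 d\rceil$. For every distribution $P$, all regressors, and every set $S$ of leaves,*

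$$(Q(S)-P(S))^2\le 360\,d\,(2s+1)\,\mathrm{reg}.$$

*If $S=\{y\}$, then $\mathrm{reg}$ may be replaced by $\mathrm{reg}_y$.*

Let $P(v)$ be the probability that the label lies under $v$. If $P(v)>0$, let $e_v$ be the sum (2) over the regressors at $v$, computed with their relative weights and with $P$ conditioned on reaching $v$. Nodes with $P(v)=0$ are left out of all sums. Say that $S$ *splits* $v$ if $v$ has leaves below it both inside and outside $S$.

*Proof.* Node $v$ contributes $P(v)e_v/(dL)$ to $\mathrm{reg}$. Apply Lemma 2 below, noting that $P(S)+3\epsilon+d\eta\le5$. A singleton splits only nodes on its own path. □

The next lemma says more than Theorem 1 needs: the error shrinks when $S$ is unlikely. The forest depends on this.

**Lemma 2.** *For any $s$ and any set $S$ of leaves, let $\epsilon=|Q(S)-P(S)|$, and let $E$ be the sum of $P(v)e_v$ over the nodes split by $S$. Then*

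$$\epsilon^2\le 72\,E\,\big(P(S)+3\epsilon+d\eta\big).$$

*Proof.* Let $p_v$ and $q_v$ be the true and estimated probabilities of moving from $v$ to its child $v1$ rather than $v0$. Let $u(v)$ be the probability that a walk from $v$ with the estimated branch probabilities ends in $S$. Put $G_v=u(v1)-u(v0)$. Then $|G_v|\le1$, and $G_v=0$ unless $S$ splits $v$. Define

$$\Delta=\sum_v P(v)\,|p_v-q_v|\,|G_v|,$$

where sums run over internal nodes. For any function $\phi$ on the nodes, telescoping gives

$$\sum_v P(v)\big[p_v\phi(v1)+(1-p_v)\phi(v0)-\phi(v)\big]=\sum_{\text{leaves }z}P(z)\phi(z)-\phi(\text{root}).$$

For $\phi=u$, the bracket equals $(p_v-q_v)G_v$ and the right side is $P(S)-Q(S)$. Hence $\epsilon\le\Delta$.

For $\phi=u^2$, the bracket equals $q_v(1-q_v)G_v^2+(p_v-q_v)(u(v1)^2-u(v0)^2)$ and the right side is at most $P(S)$. Hence

$$\sum_v P(v)\,q_v(1-q_v)\,G_v^2\le P(S)+2\Delta .$$

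Now use Lemma 3 below, the Cauchy–Schwarz inequality, and $\sum_vP(v)\le d$:

$$\Delta^2\le 72E\sum_v P(v)\big(q_v(1-q_v)+|p_v-q_v|+\eta\big)G_v^2\le72E\,\big(P(S)+3\Delta+d\eta\big).$$

For $c>0$, the function $t\mapsto t^2/(c+3t)$ is increasing on $t\ge0$. We may therefore replace $\Delta$ by $\epsilon$. □

**Lemma 3.** *At every node with $P(v)>0$,*

$$(p_v-q_v)^2\le72\,\big(q_v(1-q_v)+|p_v-q_v|+\eta\big)\,e_v .$$

*Proof.* The statement is symmetric in the two children. Let $p$ and $q$ refer to the child $\sigma$ chosen by Algorithm 1, and let $\lambda$ and $r$ be as chosen there. Conditioned on reaching $v$, the regressor of side $\sigma$ at any scale $\rho$ has mass $W_\rho=p+\rho(1-p)$ and ideal output $\mu_\rho=p/W_\rho$. Direct calculation gives

$$q-p=\frac{W_\lambda\,(r-\mu_\lambda)}{1-r+\lambda r}.$$

Since $r\le1/2$, this implies $(q-p)^2\le4W_\lambda e_v$. The formula for $q$ also gives $q\le\min\{1/2,\lambda\}$.

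Suppose that $\lambda=\eta$ or $\lambda\le8p$. Then $W_\lambda\le9p+\eta$, and the claim follows from $p\le q+|p-q|\le2q(1-q)+|p-q|$.

Otherwise $\lambda>\eta$ and $p<\lambda/8$. Then $W_{\lambda/2}\ge\lambda/2$ and $\mu_{\lambda/2}<1/4$, while $r_{\sigma,\lambda/2}>1/2$. So $e_v\ge\lambda/32$. Both $p$ and $q$ lie in $[0,\lambda]$, which gives $(p-q)^2\le\lambda|p-q|\le32|p-q|e_v$. □

### 3.2 The Conditional Probability Forest

Our main theorem uses a parameter $A$ to trade computation for a smaller multiplier. We count a regressor call or an arithmetic operation as one step.

**Theorem 4.** *Let $n$ be sufficiently large, and let $A$ be a power of 2 with $1\le A\le\log^2n$. There is an explicit reduction whose lists have size $O(A\log n\log\log n)$, and whose training takes that many steps per example. Prediction for $y$ takes $O(A\log n\log\log\log n)$ steps and questions only regressors in $T(y)$. For all distributions $P$, all regressors, and all pairs $(x,y)$,*

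$$(Q(y\mid x)-P(y\mid x))^2\le\left(2+O\Big(\sqrt{\frac{\log n\,\log\log n}{A}}\Big)+o(1)\right)^{2}\mathrm{reg}_y(x).$$

*The implied constants are absolute, and the $o(1)$ term depends only on $n$.*

For fixed $\epsilon \in (0,1)$, taking $A=\Theta(\epsilon^{-2}\log n\log\log n)$ gives multiplier $4+\epsilon$ for large $n$.

*Proof.* Section 3.2.1 writes $P(y)=U-\sum_{j=1}^N D_j$ and estimates each of these $N+1$ terms with its own group of regressors. Group 0 estimates $U$ and group $j$ estimates $D_j$. Group $j$ receives a share $w_j$ of the weight allowed by (1). Let $R_j$ be its contribution to $\mathrm{reg}_y$.

Lemma 6 bounds the error of term $j$ by $c_j\sqrt{R_j/w_j}$, where

$$c_0=2,\qquad c_j=\sqrt{360\,L\,\gamma_jd_j}\quad(j\ge1).$$

Here $L=O(\log\log n)$, and $\gamma_j$ and $d_j$ are parameters of the construction. Choose $w_j=c_j/\sum_ic_i$. By Cauchy–Schwarz,

$$|Q(y)-P(y)|\le\Big(\sum_j c_j^2/w_j\Big)^{1/2}\Big(\sum_jR_j\Big)^{1/2}=\Big(\sum_jc_j\Big)\sqrt{\mathrm{reg}_y}.$$

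Claim 5(b) bounds $\sum_jc_j$ as required. The step counts are verified after Algorithm 2. □

#### 3.2.1 The Forest Construction

**The code.** Let $k=16^h$ be the least power of 16 with $k^k\ge n$, so that $k\log k=\Theta(\log n)$. Let $\mathbb F$ be the smallest prime field with $|\mathbb F|\equiv1\pmod{Ak}$. Linnik's theorem [12] states that the least prime congruent to 1 modulo $M$ is $M^{O(1)}$. An element of $\mathbb F$ therefore has $b=\lceil\log_2|\mathbb F|\rceil=\Theta(\log\log n)$ bits, and $kb=O(\log n)$.

Use the $k$ base-$k$ digits of $y-1$ as the coefficients of a polynomial over $\mathbb F$ of degree less than $k$. The *codeword* of $y$ lists the values of this polynomial at the $Ak$-th roots of unity. Two distinct codewords agree in fewer than $k$ of their $Ak$ positions.

**The hash families.** Put $N=2h+1$. We define families $\mathcal H_0,\dots,\mathcal H_N$ of functions on $Y$.

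- Cut the codeword into $A$ blocks of $k$ symbols. Each member of $\mathcal H_0$ returns one block, and is therefore injective.
- For $1\le j\le2h$, each member of $\mathcal H_{j-1}$ has two children in $\mathcal H_j$. They return the first and the second quarter of its block. Thus $\mathcal H_j$ consists of $A2^j$ disjoint blocks of $k4^{-j}$ symbols.
- Each member of $\mathcal H_{2h}$ returns one symbol. Read the $b$ bits of that symbol as the coefficients of a polynomial over the field with $2^h$ elements. The member has $2^h$ children in $\mathcal H_N$, which return the values of this polynomial at the points of that field.

Write $g^+$ for the parent of $g$. The value $g^+(y)$ determines $g(y)$. For $g\in\mathcal H_j$ with $j\ge1$, let $d_j$ be the length in bits of the concatenation $g(y)\,g^+(y)$. Thus $d_j=5kb\,4^{-j}$ for $j\le2h$, and $d_N=h+b$. Define

$$\gamma_j=2^j/A\quad(1\le j\le2h),\qquad\gamma_N=b\,2^{-h}.$$

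**Claim 5.** *The families have the following properties.*

*(a) For all labels $y,z$ and all $j\ge1$, the fraction of $g\in\mathcal H_j$ with $g(z)=g(y)$ and $g^+(z)\ne g^+(y)$ is at most $\gamma_j$.*

*(b) $\sum_{j=1}^N\sqrt{\gamma_jd_j}=O\big(\sqrt{(\log n)/A}\big)+O\big((\log n)^{-1/9}\big)$.*

*(c) $\sum_{j=1}^N|\mathcal H_j|\,d_j=O(A\log n)$, and $2^h|\mathcal H_N|=Ak$.*

*Proof.* For (a), we may assume $y\ne z$. If $j\le2h$, the two codewords agree on fewer than $4^j$ of the $A2^j$ disjoint blocks. If $j=N$, a parent that separates $y$ from $z$ assigns them distinct polynomials of degree less than $b$. Fewer than $b$ of its $2^h$ children then agree on $y$ and $z$.

For (b), we have $\gamma_jd_j=5kb\,2^{-j}/A$ when $j\le2h$, and $\gamma_Nd_N=O(b^2k^{-1/4})$.

For (c), we have $|\mathcal H_j|d_j=5Akb\,2^{-j}$ when $j\le2h$, and $|\mathcal H_N|=A8^h$. □

**The decomposition.** Fix $y$. With $g$ drawn uniformly from the indicated family, put

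$$U_j=\mathbf E_{g\in\mathcal H_j}P\{z:g(z)=g(y)\},\qquad D_j=\mathbf E_{g\in\mathcal H_j}P\{z:g(z)=g(y),\ g^+(z)\ne g^+(y)\}.$$

All members of $\mathcal H_{j-1}$ have the same number of children, so $D_j=U_j-U_{j-1}$. By injectivity, $U_0=P(y)$. Writing $U=U_N$ and using Claim 5(a), we obtain

$$P(y)=U-\sum_{j=1}^ND_j,\qquad0\le D_j\le\gamma_j. \tag{3}$$

**The regressors.** Group 0 is PECOC on the $h$-bit hashes. For each $g\in\mathcal H_N$ and $u\in\{0,1\}^h$ it has a regressor $r_{g,u}$. Every label $z$ has target $\langle u,g(z)\rangle\bmod2$ and weight $w_0/(2^h|\mathcal H_N|)$ at this regressor.

For $j\ge1$, group $j$ has one weighted tree for each $g\in\mathcal H_j$. This is the complete binary tree of depth $d_j$, with label $z$ placed at the leaf $g(z)\,g^+(z)$. A leaf may hold several labels or none, and Lemma 2 applies to the induced distribution on leaves. Only nodes above some label need to be stored.

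All the trees use the least $s\ge0$ for which $d_j2^{-s}\le\gamma_j$ for every $j$. Thus $L=2s+1=O(\log\log n)$. Relative weights in group $j$ are multiplied by $w_j/(|\mathcal H_j|d_jL)$, so (1) holds.

---

**Algorithm 2**: Forest prediction (label $y$)

---

1. Set $\hat U=\mathbf E_{g\in\mathcal H_N,\;u\in\{0,1\}^h}\big[(-1)^{\langle u,g(y)\rangle}(1-2r_{g,u})\big]$.
2. For each $j\ge1$ and each $g\in\mathcal H_j$, run Algorithm 1 along the path of $y$ in the tree of $g$. Let $\hat D_g$ be the estimated probability of the node $g(y)$ minus that of the leaf $g(y)\,g^+(y)$.
3. For each $j\ge1$, set $\hat D_j=\min\{\gamma_j,\ \mathbf E_{g\in\mathcal H_j}\hat D_g\}$.
4. Return $\hat U-\sum_j\hat D_j$, clipped to $[0,1]$.

---

One fast Fourier transform computes the codeword in $O(Ak\log(Ak))=O(A\log n)$ steps. Horner's rule computes the last layer of hashes within the same bound. By Claim 5(c), a label meets $O(A\log n)$ tree nodes and $Ak$ regressors of group 0. Each node costs $O(L)$ steps in training and $O(\log(s+2))$ steps in prediction. This gives the counts in Theorem 4.

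#### 3.2.2 Analysis of the Forest

The final clipping cannot increase the error, so it remains to bound the error in each term of (3).

**Lemma 6.** *We have $(\hat U-U)^2\le4R_0/w_0$ and, for $j\ge1$,*

$$(\hat D_j-D_j)^2\le360\,L\,\gamma_jd_j\,R_j/w_j .$$

*Proof.* The first bound is the PECOC argument of [1, 2]. The ideal outputs satisfy $1-2\mu_{g,u}=\mathbf E_{z\sim P}(-1)^{\langle u,g(z)\rangle}$. By orthogonality of characters, step 1 returns $U$ when given these outputs. Hence

$$(\hat U-U)^2\le4\,\mathbf E_{g,u}(r_{g,u}-\mu_{g,u})^2=4R_0/w_0 .$$

Now fix $j\ge1$. In the tree of $g\in\mathcal H_j$, let $S_g$ consist of the leaves below the node $g(y)$ other than the leaf of $y$. Then $\hat D_g$ is that tree's estimate of $P(S_g)$, and $D_j=\mathbf E_gP(S_g)$. The set $S_g$ splits only nodes on the path of $y$. Let $E_g$ be the sum of $P(v)e_v$ along that path. Our choice of weights gives

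$$\bar E:=\mathbf E_gE_g=d_jLR_j/w_j .$$

Put $\bar\epsilon=\mathbf E_g|\hat D_g-P(S_g)|$. Take square roots in Lemma 2, average over $g$, and apply Cauchy–Schwarz:

$$\bar\epsilon^{\,2}\le72\bar E\,(D_j+3\bar\epsilon+d_j\eta)\le72\bar E\,(2\gamma_j+3\bar\epsilon).$$

Let $\epsilon=|\hat D_j-D_j|$. Since $D_j\in[0,\gamma_j]$ and every $\hat D_g$ is nonnegative, step 3 ensures that $\epsilon\le\min\{\bar\epsilon,\gamma_j\}$. By monotonicity of $t^2/(2\gamma_j+3t)$,

$$\epsilon^2\le72\bar E\,(2\gamma_j+3\epsilon)\le360\,\gamma_j\bar E. \qquad\square$$

Theorem 4 carries over to two other conventions.

*Plain averages.* Let $\omega_i=\max_za_i(z)$. In the forest, $W_i\le\omega_i$ and $\sum_{i\in T(y)}\omega_i\le1$, and all lists have the same size $m$. Replace regressor $i$ by $\lceil m\omega_i/\epsilon\rceil$ copies and use the mean of their answers. Each list now has at most $(1+1/\epsilon)m$ members. By Jensen's inequality, $\mathrm{reg}_y$ is at most $\epsilon/m$ times the sum of their squared errors. So Theorem 4 holds with $\mathrm{reg}_y$ replaced by $1+\epsilon$ times the plain average of squared errors over the list, which is the form of Theorem 3 in [1].

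*Unweighted examples.* For a sufficiently large $M=(\log n)^{O(1)}$, shrinking the weights of each group by a factor $1-o(1)$ makes them all multiples of $1/M$. Weights can then be replaced by repeated examples, padded to $M$ in total by a dummy problem. Thus multiplier $4+\epsilon$ is attainable in deterministic polylogarithmic time even if the learner does not accept weights.

## 4 Limits of Deterministic Prediction

We now show that the term $\log^2n/m$ is unavoidable. Lists may have any length, and the predictor may question any regressor and perform any computation between questions.

### 4.1 The Lower Bound

For a vector $M\in\mathbb R^Y$ and a function $f$ on $Y$, write $M[f]=\sum_zM(z)f(z)$. Assume $n\ge48$ and put $J=\lfloor\log_2(n/24)\rfloor$.

**Theorem 7.** *If a reduction has multiplier $C$ and its predictor asks at most $m$ questions, then*

$$C\ge\max\Big\{4\Big(1-\frac1n\Big)^2,\ \frac{J^2}{3456\,m}\Big\}.$$

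*Proof.* We use distributions concentrated on one observation $x$.

For the first bound, give every regressor its ideal output for the uniform distribution. The regret is zero, so $Q(y)=1/n$ for all $y$. Keep these outputs and let $P$ be the point mass at $y$. The loss is $(1-1/n)^2$ and the regret is $\sum_ia_i(y)(t_i(y)-r_i)^2$. Averaged over $y$, this is a weighted sum of variances of $[0,1]$-valued variables, with total weight at most 1. For some $y$ it is therefore at most $1/4$.

For the second bound, take $P$, $y$ and $\delta$ from Lemma 8 below. Run the predictor for $y$ on the ideal outputs $\mu_i$ for $P$. It must return $P(y)$. Let $I$ be the set of regressors it questions.

For small $\tau>0$, the vector $P^\tau=P+\tau\delta$ is a distribution. Let $W_i^\tau$ and $\mu_i^\tau$ be its masses and ideal outputs. Set $r_i=\mu_i$ for $i\in I$ and $r_i=\mu_i^\tau$ otherwise. The predictor receives the same answers as before, so it again returns $P(y)$. Its loss under $P^\tau$ is at least

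$$P^\tau(y)\,\tau^2\delta(y)^2\ge\tau^2J^2/32 .$$

Only regressors in $I$ with $W_i>0$ can have regret. For these, $W_i^\tau(\mu_i^\tau-\mu_i)=\tau\,\delta[a_i(t_i-\mu_i)]$, so Lemma 8 gives

$$W_i^\tau(\mu_i^\tau-\mu_i)^2\le432\,\tau^2\,\mu_i(1-\mu_i)\,W_i/W_i^\tau. \tag{4}$$

As $\tau\to0$, the total regret is at most $(108+o(1))\,m\tau^2$. The bound follows. □

The lemma provides a direction in which $P(y)$ moves at rate $\Omega(\log n)$ while every individual regressor is only slightly affected.

**Lemma 8.** *For every reduction there are a distribution $P$, a label $y$ with $P(y)\ge1/2$, and a vector $\delta$ with the following properties. The vector $\delta$ sums to zero, vanishes outside the support of $P$, and has $\delta(y)\ge J/4$. For every regressor $i$, with $W_i$ and $\mu_i$ computed under $P$,*

$$\delta[a_i(t_i-\mu_i)]^2\le432\,W_i\,\mu_i(1-\mu_i).$$

### 4.2 Construction of the Hard Distribution

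An arbitrary reduction has no levels, so we create them by sorting the regressors by mass. For a distribution $\pi$ of full support on $Y$ and $\theta\in(0,1]$, let $V_\theta$ be the span of the constant function and of the functions $a_i$ and $a_it_i$ with $\pi[a_i]>\theta$.

Let $K_\theta(u,z)=\sum_\phi\phi(u)\phi(z)$, where $\phi$ runs over an orthonormal basis of $V_\theta$ in $L^2(\pi)$. This is the kernel of the orthogonal projection onto $V_\theta$, and it has the following standard properties:

- $\pi[K_\theta(u,\cdot)g]=g(u)$ for $g\in V_\theta$. In particular, $\pi[K_\theta(u,\cdot)^2]=K_\theta(u,u)$.
- $K_\theta(u,z)^2\le K_\theta(u,u)K_\theta(z,z)$.
- $\sum_z\pi(z)K_\theta(z,z)=\dim V_\theta$.
- $K_\theta(z,z)$ is nonincreasing in $\theta$ and is at most $1/\pi(z)$.

We first choose $\pi$ so that no label is exceptional.

**Claim 9.** *There is a distribution $\pi$ of full support such that $\int_0^1K_\theta(z,z)\,d\theta\le6$ for every $z$.*

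*Proof.* Write $\Psi_\pi(z)$ for the integral, and consider the compact convex set of distributions with all entries at least $1/(2n)$. If $\theta$ differs from each of the finitely many numbers $\pi[a_i]$, then $V_\theta$ is constant in a neighborhood of $\pi$, and $K_\theta(z,z)$ is continuous there. The integrand is at most $2n$, so $\Psi_\pi$ is continuous in $\pi$ by dominated convergence. By (1),

$$1\le\pi[\Psi_\pi]=\int_0^1\dim V_\theta\,d\theta\le1+2\sum_i\pi[a_i]\le3 .$$

By Brouwer's theorem, the continuous self-map

$$\pi(z)\ \mapsto\ \frac1{2n}+\frac{\pi(z)\Psi_\pi(z)}{2\,\pi[\Psi_\pi]}$$

has a fixed point. At that point, $\Psi_\pi(z)\le2\pi[\Psi_\pi]\le6$ for every $z$. □

*Proof of Lemma 8.* Take $\pi$ from Claim 9 and a label $y$ with $\pi(y)\le1/n$. For $l=1,\dots,J$, put $\theta_l=2^{l-J}$ and $K_l=K_{\theta_l}$. Note that $\theta_l\ge48/n$. Integrating over the intervals $(\theta_l/2,\theta_l]$ and using monotonicity gives

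$$\sum_{l=1}^J\theta_lK_l(z,z)\le12\qquad\text{for every }z. \tag{5}$$

Let $M_0$ be the unit mass at $y$, and define successively

$$f_l=\sum_uM_{l-1}(u)K_l(u,\cdot),\qquad\nu_l(z)=\frac{\theta_l}{48}f_l(z)^2\pi(z),\qquad M_l=M_{l-1}+\nu_l .$$

By the reproducing property,

$$M_{l-1}[g]=\pi[f_lg]\qquad\text{for all }g\in V_{\theta_l}. \tag{6}$$

*The total mass stays bounded.* We show by induction that $M_l[1]\le2$. Suppose that $M_{l-1}[1]\le2$. For $j\le l$ we have $M_{j-1}\le M_{l-1}$ entrywise, so Cauchy–Schwarz gives

$$\pi[f_j^2]\le2\sum_uM_{l-1}(u)K_j(u,u).$$

Together with (5), this yields $\sum_{j\le l}\nu_j[1]\le2\cdot2\cdot12/48=1$, which completes the induction.

By (5) we also have $|K_l(u,z)|\le12/\theta_l$. Consequently, at every label,

$$|f_l|\le24/\theta_l,\qquad\nu_l\le12\,\pi/\theta_l. \tag{7}$$

*The direction.* Put $M=M_J$ and

$$\xi=\sum_{l=1}^J(M_{l-1}-f_l\,\pi),\qquad P=\frac{M}{M[1]},\qquad\delta=\frac{\xi}{M[1]},$$

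where $f_l\,\pi$ is the entrywise product. Then $P(y)\ge1/2$. Equation (6) with $g=1$ shows that $\delta$ sums to zero. If $M(z)=0$, then every $M_{l-1}(z)$ and every $f_l(z)$ vanishes, so $\delta(z)=0$. By (7), $|f_l(y)|\pi(y)\le1/2$. Hence $\xi(y)\ge J/2$ and $\delta(y)\ge J/4$.

*The effect on one regressor.* Fix $i$ and drop it from the notation. If $W=0$, then $a$ vanishes on the support of $\delta$ and there is nothing to prove. Otherwise put $g=a(t-\mu)$, so that $M[g]=0$, and let $\beta_l=\nu_l[a(t-\mu)^2]$. A $[0,1]$-valued variable of mean $\mu$ has variance at most $\mu(1-\mu)$, so

$$\sum_l\beta_l\le M[a(t-\mu)^2]\le M[a]\,\mu(1-\mu). \tag{8}$$

Let $l_0\ge1$ be the least index with $\theta_{l_0}\ge\pi[a]$. It exists because $\theta_J=1$. For $l<l_0$ we have $g\in V_{\theta_l}$, so by (6) the $l$-th term of $\xi[g]$ is zero.

For $l=l_0+j$ with $j\ge0$, we have $\pi[a]/\theta_l\le2^{-j}$. Cauchy–Schwarz and (7) give

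$$|\pi[f_lg]|\le\sqrt{\pi[a]\cdot48\beta_l/\theta_l}\le2\sqrt{12\cdot2^{-j}\beta_l},\qquad|\nu_l[g]|\le\sqrt{\nu_l[a]\,\beta_l}\le\sqrt{12\cdot2^{-j}\beta_l}.$$

Since $M[g]=0$, we have $M_{l-1}[g]=-\sum_{l'\ge l}\nu_{l'}[g]$. When this identity is summed over $l\ge l_0$, the term $\nu_{l_0+j}[g]$ occurs $j+1$ times. Therefore

$$|\xi[g]|\le\sum_{j=0}^{J-l_0}(j+3)\sqrt{12\cdot2^{-j}\beta_{l_0+j}} .$$

Now $\sum_{j\ge0}(j+3)^22^{-j}=36$. Cauchy–Schwarz and (8) give $\xi[g]^2\le432\,M[a]\,\mu(1-\mu)$. Divide by $M[1]^2$, and use $M[a]=M[1]\,W$ and $M[1]\ge1$. □

### 4.3 The Exact Order for Log Loss

The gap between Theorems 4 and 7 comes entirely from the multiple scales used at each node. It disappears when the regressors are scored by log loss, as in logistic regression. In this setting the squared difference in (2) is replaced by the binary relative entropy $\mathrm{kl}(\mu_i\|r_i)$, with natural logarithms. The loss $\ell_P$ is unchanged.

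**Theorem 10.** *There is a constant $c$ such that, for large $n$ and all $m\ge c\log n$, the best multiplier with respect to log loss regret among reductions asking at most $m$ questions is*

$$\Theta\Big(1+\frac{\log^2n}{m}\Big).$$

*This order is attained, for every pair $(x,y)$, by a forest whose lists have size at most $m$.*

*Proof.* For the upper bound, keep only the regressor with $\lambda=1$ at each node and use its output as the branch probability $q$. The function $u(1-u)$ is 1-Lipschitz on $[0,1]$, so for $p\ne q$,

$$\mathrm{kl}(p\|q)=\int_q^p\frac{p-u}{u(1-u)}\,du\ \ge\ \frac{(p-q)^2}{2\,\big(q(1-q)+|p-q|\big)} .$$

Thus Lemma 3 holds with $\eta$ replaced by 0. For group 0, use Pinsker's inequality $\mathrm{kl}(\mu\|r)\ge2(\mu-r)^2$. The proofs of Lemma 2, Lemma 6 and Theorem 4 now apply with $L=1$ and $\eta=0$. They give lists of size $O(A\log n)$ and multiplier $O(1+(\log n)/A)$. Choose the largest admissible $A$ whose lists have size at most $m$.

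For the lower bound, follow the proof of Theorem 7. In its first part, the weighted average of $\mathrm{kl}(t_i(y)\|r_i)$ is at most the binary entropy of $r_i$, which is at most $\ln2$. This gives $C\ge(1-1/n)^2/\ln2$.

In its second part, combine (4) with the inequality

$$\mathrm{kl}(\mu^\tau_i\|\mu_i)\le\frac{(\mu_i^\tau-\mu_i)^2}{\mu_i(1-\mu_i)}.$$

If $\mu_i\in\{0,1\}$, then (4) forces $\mu_i^\tau=\mu_i$ and the regressor has no regret. Each questioned regressor therefore contributes at most $(432+o(1))\tau^2$, and $C\ge J^2/(13824\,m)$. □
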